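\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{\textbf{Empirical likelihood for the difference of two means always undercovers for normal scale mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the chi-square calibrated empirical likelihood region for the difference of two mean vectors has less than its nominal coverage whenever the populations are scale mixtures of normals. This holds for all sample sizes, dimensions, confidence levels and pairs of scatter matrices, with an explicit deficit and no moment condition. For normal populations we also bound the deficit from above. We then prove an analogue of the Hsu--Scheff\'e theorem: for a fixed dimension and level and sufficiently large normal samples, the supremum of the size over both covariance matrices equals the one-sample size for the smaller sample. An example shows that empirical power-divergence statistics with index between $0$ and $3$ can exceed the nominal coverage.
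\end{abstract}

\bigskip

\noindent\textbf{AMS Subject Classification: }62G10, 62G15, 60E15.

\noindent\textbf{Keywords and phrases: }Behrens--Fisher problem, Coverage probability, Empirical likelihood, Empirical phi-divergence test statistics, Gaussian interpolation, Stochastic order.

\section{Introduction\label{sec1}}

Empirical likelihood, due to Owen (1988, 1990), gives tests and confidence regions for a mean without a parametric model, and is usually calibrated by a chi-square limit. For comparing two means, its classical competitor is the studentized difference of the sample means, about which much is known in finite samples. For univariate normal samples of sizes $m$ and $n$ with unknown variances, the two-sided null tail of that statistic lies between those of the $t$ distributions with $m+n-2$ and $\min(m,n)-1$ degrees of freedom (Hsu, 1938; Mickey and Brown, 1966). The one-sample critical value for the smaller sample therefore gives a test of exact size in the Behrens--Fisher problem; see Scheff\'e (1970) and, for a recent study, Wang and Liu (2026). At the usual levels, Student's test also remains valid for scale mixtures of normals (Bakirov and Sz\'ekely, 2006). Ibragimov and M\"uller (2016) give a two-sample version.

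The theory of two-sample empirical likelihood is mainly asymptotic; see Owen (1991), Jing (1995), Liu et al. (2008), Liu and Yu (2010) and Wu and Tsao (2013). Balakrishnan et al. (2016) embedded the likelihood ratio in a family of empirical phi-divergence statistics with the same chi-square limit, with the aim of improving its finite sample behaviour. In all twelve of their simulated designs, the likelihood ratio interval covers less often than the nominal $95\%$.

Such undercoverage is familiar, and has two standard explanations. The expansions behind the Bartlett correction (DiCiccio et al., 1991) give the sign of the error for a fixed smooth population with enough moments, once the sample is sufficiently large. The convex hull constraint gives a ceiling on coverage at every sample size (Tsao, 2004a), but in a fixed dimension this ceiling tends to one exponentially fast and soon exceeds the nominal level. We know of no earlier result that determines the sign of the error at all sample sizes and levels, even for one univariate normal sample.

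Consider samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\mathbb{R}^k$ with centres $\mu$ and $\mu+\delta$, and the problem of testing
\[
H_0\text{: }\delta=\delta_0\quad\text{vs.}\quad H_1\text{: }\delta\neq\delta_0 .
\]
Label the samples so that $m\leq n$, and put $N=m+n$, $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,N\}$. Let $n_i=m$ for $i\in I_1$ and $n_i=n$ for $i\in I_2$. We write
\[
z_i=\mu-X_i,\qquad z_{m+j}=Y_j-\mu-\delta_0,\qquad D(p)=-\sum_{i=1}^N\log(n_ip_i).
\]
Here $p$ ranges over the set $\mathcal{P}$ of positive vectors that sum to one on each of $I_1$ and $I_2$. The empirical log-likelihood ratio statistic is
\begin{equation}
\ell=\ell(\delta_0)=2\min\Big\{D(p):p\in\mathcal{P},\ \sum_{i=1}^Np_iz_i=0\Big\},\label{ell}
\end{equation}
with $\ell=\infty$ if the constraint cannot be met. It does not depend on $\mu$. The region of nominal level $1-\alpha$ is $\{\delta:\ell(\delta)\leq\chi^2_{k,\alpha}\}$, where $\Pr(\chi^2_k>\chi^2_{k,\alpha})=\alpha$.

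Our main result is that, under $H_0$ and for scale mixtures of normals,
\[
\Pr(\ell>x)>\Pr(\chi^2_k>x)\qquad\text{for all }m,\ n,\ k\text{ and }x>0 .
\]
For fixed $k$ and $x$ the difference is at least of order $1/N$. Thus the $O(n^{-1})$ error for $\ell$ stated by Jing (1995) and Balakrishnan et al. (2016) cannot be improved for any pair of populations in this class.

Section \ref{sec2} contains this bound, together with two-sided bounds and a Hsu--Scheff\'e theorem for normal populations. Section \ref{sec3} compares the bounds with published simulations. Section \ref{sec4} considers other empirical phi-divergence statistics. The proofs are in the Appendix.

\section{Bounds for the size of the empirical likelihood test\label{sec2}}

By the \emph{normal scale mixture model} under $H_0$ we mean
\begin{equation}
X_i=\mu+R_i\Sigma_1^{1/2}\xi_i,\qquad Y_j=\mu+\delta_0+R_{m+j}\Sigma_2^{1/2}\xi_{m+j}.\label{model}
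\end{equation}
The matrices $\Sigma_1,\Sigma_2$ are positive definite, the $\xi_i$ are independent $\mathcal{N}(0,I_k)$ vectors, and $(R_1,\dots,R_N)$ is any vector of positive random variables independent of the $\xi_i$. Normal populations correspond to $R_i\equiv1$. The model includes multivariate $t$ and scale-contaminated normal populations and, for $k=1$, Laplace, logistic and symmetric stable ones. The two populations may be of different types.

The statistic $\ell$ is invariant under nonsingular linear maps, and one such map diagonalizes both $\Sigma_1$ and $\Sigma_2$. After conditioning on the $R_i$, we may therefore assume that
\begin{equation}
\text{the coordinates }z_{il}\text{ are independent and }z_{il}\sim\mathcal{N}(0,v_{il}).\label{indep}
\end{equation}

We connect $\ell$ to a chi-square variable by adding noise to the constraint in (\ref{ell}) and relaxing the constraint at the same rate. Let $y\sim\mathcal{N}(0,\varepsilon I_k)$ be independent of the data. For $\rho>0$ define
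\begin{equation}
L=\min_{p\in\mathcal{P}}\Big\{D(p)+\frac1{2\rho}\Big|y+\sum_{i=1}^Np_iz_i\Big|^2\Big\},\label{L}
\end{equation}
and put $L=\ell/2$ when $\varepsilon=\rho=0$. When $L$ is finite, $p$ denotes the minimizer and $u_i=n_ip_i$. There are multipliers $\lambda\in\mathbb{R}^k$ and $s_1,s_2$ such that
\begin{equation}
\frac1{p_i}=s_a+\lambda^Tz_i\quad(i\in I_a,\ a=1,2),\qquad y+\sum_{i=1}^Np_iz_i=\rho\lambda.\label{kkt}
\end{equation}
Quadratic penalties of this kind were used by Bartolucci (2007) and Lahiri and Mukhopadhyay (2012). Comparison along a path of normal laws goes back to Slepian (1962), and we use the integration by parts formula of Stein (1981). The new point is that the derivative along this path has a definite sign.

Let $p^{(a)}\in\mathbb{R}^N$ agree with $p$ on $I_a$ and vanish elsewhere. Let $\Pi$ be the orthogonal projection onto the span of $p^{(1)}$ and $p^{(2)}$, and let $z$ be the matrix with rows $z_i^T$. Define
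\[
Z=(I-\Pi)\diag(p)z,\quad A=(\rho I+Z^TZ)^{-1},\quad P=\Pi+ZAZ^T,\quad Q=I-P.
\]
Then $\Pi\leq P\leq I$ in the positive semidefinite order, and $\tr P\leq k+2$. For each coordinate $l$ put
\[
S_l=\varepsilon+\sum_iv_{il}p_i^2,\qquad\pi_{il}=\frac{v_{il}p_i^2}{S_l},\qquad H_{il}=P_{ii}+2(Q\pi_l)_i,
\]
where $\pi_l=(\pi_{1l},\dots,\pi_{Nl})^T$, and
\begin{equation}
B_l=\sum_i\pi_{il}H_{il}=\sum_i\pi_{il}P_{ii}+2\pi_l^TQ\pi_l .\label{B}
\end{equation}
Both terms on the right are nonnegative.

\begin{lemma}
\label{Lem}Assume (\ref{indep}), with $v_{il}\geq0$. Let $f$ be a smooth function whose derivative has compact support, extended to $\infty$ by continuity, and let $\mathcal{F}=E[f(L)]$.

(i) If $\rho=(1-\beta)\varepsilon$ for a constant $0\leq\beta<1$, then for $\varepsilon>0$
\begin{equation}
\frac{d\mathcal{F}}{d\varepsilon}=\frac12\sum_{l=1}^kE\Big[f'(L)\lambda_l^2\Big(\beta\sum_i\pi_{il}-B_l\Big)\Big].\label{deps}
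\end{equation}

(ii) Suppose that $\varepsilon=\rho=0$, that $m\geq k+3$, and that all variances in the first sample are positive. Then, whenever $v_{il}>0$,
\begin{equation}
\frac{\partial\mathcal{F}}{\partial v_{il}}=\frac12E\big[f'(L)\lambda_l^2p_i^2(H_{il}-B_l)\big].\label{dv}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{Ap1}.
\end{proof}

\medskip

For $\beta=0$, the variable $2L$ passes from $\ell$ at $\varepsilon=0$ to $\chi^2_k$ at $\varepsilon=\infty$, and by (\ref{deps}) it decreases stochastically. A lower bound for $B_l$ makes this quantitative.

\begin{theorem}
\label{Th1}In the normal scale mixture model (\ref{model}), for all $m,n,k\geq1$ and $x>0$,
\[
\Pr(\ell>x)\geq\Pr\Big(\chi^2_k>\Big(1-\frac1{N+x}\Big)x\Big).
\]
In particular, for every $\alpha\in(0,1)$ the region $\{\delta:\ell(\delta)\leq\chi^2_{k,\alpha}\}$ has coverage strictly less than $1-\alpha$.
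\end{theorem}

\begin{proof}
See Appendix \ref{Ap2}.
\end{proof}

\begin{theorem}
\label{Th2}For normal populations under $H_0$, all $2\leq m\leq n$, all $k\geq1$, all positive definite $\Sigma_1,\Sigma_2$ and all $x>0$,
\[
\Pr\Big(\chi^2_k>\Big(1-\frac1n\Big)x\Big)\leq\Pr(\ell>x)\leq\Pr\Big(\chi^2_k>\Big(1-\frac{(k+4)U_x^2}{m}\Big)x\Big),
\]
where $U_x=1+\sqrt x+x/2$. In particular, $\ell$ is stochastically larger than $\frac n{n-1}\chi^2_k$.
\end{theorem}

\begin{proof}
See Appendix \ref{Ap2}.
\end{proof}

\medskip

For fixed $k$ and $x$ and comparable sample sizes, the upper bound shows that the order $1/N$ is correct, but its constant is crude. For large samples the best upper bound can be found exactly. Let $\alpha_m(x)$ be the probability that the one-sample empirical log-likelihood ratio statistic at the true mean exceeds $x$, for $m$ independent $\mathcal{N}(0,I_k)$ vectors. Put
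\[
t=\tr\Big\{\Big(\frac{\Sigma_1}m+\frac{\Sigma_2}n\Big)^{-1}\frac{\Sigma_1}m\Big\}\in(0,k).
\]

\begin{theorem}
\label{Th3}Fix $k$ and a compact interval $\mathcal{K}\subset(0,\infty)$. There is $m_0=m_0(k,\mathcal{K})$ such that, for normal populations under $H_0$, all $n\geq m\geq m_0$, all $x\in\mathcal{K}$ and all positive definite $\Sigma_1,\Sigma_2$,
\begin{equation}
\Pr(\ell>x)<\frac tk\,\alpha_m(x)+\Big(1-\frac tk\Big)\alpha_n(x)\leq\alpha_m(x).\label{hsu}
\end{equation}
For the same $m$, $n$ and $x$,
\[
\sup_{\Sigma_1,\Sigma_2}\Pr(\ell>x)=\alpha_m(x).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{Ap3}.
\end{proof}

\begin{remark}
The function $\alpha_m$ involves no unknown parameter, and Tsao (2004b) proposed it for calibrating one-sample empirical likelihood. Fix $k$ and $\alpha$. For large $m$ there is $x_m$ with $\alpha_m(x_m)=\alpha$, and $x_m\to\chi^2_{k,\alpha}$. By Theorem \ref{Th3}, the test that rejects when $\ell>x_m$ has size exactly $\alpha$ in the multivariate Behrens--Fisher problem, for all sufficiently large $m$ and every $n\geq m$. The proof gives no numerical value for $m_0$, and we do not know whether the restriction $m\geq m_0$ is needed for the formula for the supremum.
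\end{remark}

\begin{remark}
Let $g_k$ be the $\chi^2_k$ density, and put
\[
\kappa(x)=\frac{xg_k(x)}k,\qquad\Theta(t)=\frac{t+t^2/2}m+\frac{(k-t)+(k-t)^2/2}n.
\]
For normal populations, the proof of Theorem \ref{Th3} also recovers the Bartlett-type expansion
\begin{equation}
\Pr(\ell>x)=\Pr(\chi^2_k>x)+\kappa(x)\Theta(t)+o(1/m),\label{bart}
\end{equation}
uniformly in $n\geq m$, $\Sigma_1$, $\Sigma_2$ and $x\in\mathcal{K}$. An expansion of this kind does not imply (\ref{hsu}), because its remainder can exceed the gap when $t$ is near $0$ or $k$. For $k=1$, $m=n$ and equal variances, $\Theta(t)=5/(4n)$. So the term $1/n$ in Theorem \ref{Th2} cannot be replaced by $b/n$ with $b>5/4$.
\end{remark}

\section{Numerical Example\label{sec3}}

Table \ref{table1} compares the ceiling on coverage given by Theorem \ref{Th2} with the values simulated by Balakrishnan et al. (2016, Table 1) for univariate normal populations. Their $15{,}000$ replications give a standard error of about $0.2$ percentage points. In the two balanced designs the simulated coverage is within one standard error of the ceiling.

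\begin{table}[htbp]
\centering
\begin{tabular}{lcccccc}\hline
Sample sizes & $15,30$ & $30,15$ & $30,30$ & $30,60$ & $60,30$ & $60,60$\\\hline
Simulated coverage & $93.0$ & $93.6$ & $94.5$ & $94.1$ & $94.8$ & $94.7$\\
Ceiling & $94.60$ & $94.60$ & $94.60$ & $94.81$ & $94.81$ & $94.81$\\\hline
\end{tabular}
\caption{Coverage, in percent, of the nominal $95\%$ likelihood ratio interval.\label{table1}}
\end{table}

For $k=1$ and $m=n=30$, Theorem \ref{Th1} shows that no pair of normal scale mixtures has coverage above $94.82\%$. By comparison, for two identical continuous populations the convex hull constraint fails with probability $2/\binom{60}{30}<10^{-16}$.

\section{Further extensions\label{sec4}}

\subsection{Other populations}

The proof of Theorem \ref{Th1} uses only (\ref{indep}) and the positivity of the variances in one of the two samples. It therefore applies to any mixture of such laws. One example is a pair of populations whose coordinates are independent univariate normal scale mixtures. Taking the second sample to be constant shows that Owen's one-sample region also undercovers for normal scale mixtures, at every sample size and level.

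Symmetry alone is not enough. If $m=n$ and both populations are uniform on $\{-1,1\}$, then $\Pr(\ell=0)>0$, so $\Pr(\ell>x)<\Pr(\chi^2_1>x)$ for small $x$. Our results do not cover skewed populations, such as the lognormal designs of Balakrishnan et al. (2016).

\subsection{Other empirical phi-divergence test statistics}

In terms of the minimizer in (\ref{ell}), the statistics of Balakrishnan et al. (2016) and their power-divergence subfamily are
\[
T_\phi=\frac2{\phi''(1)}\sum_{i=1}^Nu_i\phi(1/u_i),\qquad T_\gamma=\frac2{\gamma(\gamma+1)}\sum_{i=1}^N(u_i^{-\gamma}-1).
\]
We set them equal to $\infty$ when $\ell=\infty$. If $\phi(s)-\phi'(1)(s-1)\geq\phi''(1)(s\log s-s+1)$ for all $s>0$, then $T_\phi\geq\ell$, because $\sum_i(1-u_i)=0$. The lower bounds of Theorems \ref{Th1} and \ref{Th2} then hold for $T_\phi$. They do not hold for the whole family, as the following second-order calculation shows. Camponovo and Otsu (2014) study the second-order behaviour of related one-sample statistics.

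\begin{theorem}
\label{Th4}Let $k=1$ and $m=n$, and let the populations be normal with a common variance. Under $H_0$, for fixed $\gamma>0$ and $x>0$,
\[
\limsup_{n\to\infty}\,n\big\{\Pr(T_\gamma>x)-\Pr(\chi^2_1>x)\big\}\leq\frac{xg_1(x)}8\big\{10-\gamma(3-\gamma)x\big\}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{Ap4}.
\end{proof}

\medskip

For $0<\gamma<3$ the right side is negative at sufficiently high confidence levels. At the $99\%$ level it is negative for $\gamma=2/3$, $1$ and $2$, the three positive indices simulated by Balakrishnan et al. (2016). In this design their regions exceed the nominal coverage for all large $n$, which the likelihood ratio region does for no $n$.

\section*{References}

\begin{description}
\item Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.}, 139, 6497--6505.
\item Balakrishnan, N., Mart\'{\i}n, N. and Pardo, L. (2016). Empirical phi-divergence test-statistics for the equality of means of two populations. arXiv:1601.03640.
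\item Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 10, 411--420.
\item Bartolucci, F. (2007). A penalized version of the empirical likelihood ratio for the population mean. \emph{Statist. Probab. Lett.}, 77, 104--110.
\item Camponovo, L. and Otsu, T. (2014). On Bartlett correctability of empirical likelihood in generalized power divergence family. \emph{Statist. Probab. Lett.}, 86, 38--43.
\item DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.}, 19, 1053--1061.
\item Hsu, P. L. (1938). Contribution to the theory of ``Student's'' $t$-test as applied to the problem of two samples. \emph{Statist. Res. Mem.}, 2, 1--24.
\item Ibragimov, R. and M\"uller, U. K. (2016). Inference with few heterogeneous clusters. \emph{Rev. Econ. Stat.}, 98, 83--96.
\item Jing, B.-Y. (1995). Two-sample empirical likelihood method. \emph{Statist. Probab. Lett.}, 24, 315--319.
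\item Lahiri, S. N. and Mukhopadhyay, S. (2012). A penalized empirical likelihood method in high dimensions. \emph{Ann. Statist.}, 40, 2511--2540.
\item Liu, Y. and Yu, C. W. (2010). Bartlett correctable two-sample adjusted empirical likelihood. \emph{J. Multivariate Anal.}, 101, 1701--1711.
\item Liu, Y., Zou, C. and Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. \emph{Statist. Probab. Lett.}, 78, 548--556.
\item Mickey, M. R. and Brown, M. B. (1966). Bounds on the distribution functions of the Behrens--Fisher statistic. \emph{Ann. Math. Statist.}, 37, 639--642.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75, 237--249.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.}, 18, 90--120.
\item Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.}, 19, 1725--1747.
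\item Scheff\'e, H. (1970). Practical solutions of the Behrens--Fisher problem. \emph{J. Amer. Statist. Assoc.}, 65, 1501--1508.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41, 463--501.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1135--1151.
\item Tsao, M. (2004a). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.}, 32, 1215--1221.
\item Tsao, M. (2004b). A new method of calibration for the empirical loglikelihood ratio. \emph{Statist. Probab. Lett.}, 68, 305--314.
\item Wang, X. and Liu, C. (2026). Revisiting the Behrens--Fisher problem: validity-first optimality. arXiv:2606.07847.
\item Wu, F. and Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
\end{description}

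\appendix
\section{Appendix}

Throughout, $C$ is a fixed positive number above the support of $f'$, and $K$ denotes constants that depend only on $C$ and $k$. Let $\bar z_a$ be the average of the $z_i$ over $I_a$. The residuals and their scaled covariance matrices are
\[
r_i=z_i-\bar z_a\quad(i\in I_a),\qquad V_a=\sum_{i\in I_a}\frac{r_ir_i^T}{n_i^2},\qquad V=V_1+V_2 .
\]
We put $\Delta=\bar z_1+\bar z_2=\overline Y-\overline X-\delta_0$, so that $\sum_ip_iz_i=\Delta+\sum_ip_ir_i$ for $p\in\mathcal{P}$.

\subsection{Proof of Lemma \ref{Lem}\label{Ap1}}

\emph{Bounds.} Since $\sum_iu_i=N$, we have $D(p)=\sum_i(u_i-1-\log u_i)$, a sum of nonnegative terms. Hence $\{D\leq C\}$ is a compact subset of $\mathcal{P}$, and on $\{L\leq C\}$
\begin{equation}
K^{-1}\leq u_i\leq K,\qquad\sum_i(u_i-1)^2\leq K.\label{ub}
\end{equation}
Multiply the first equation of (\ref{kkt}) by $p_i$ and apply $I-\Pi$. As $u=mp^{(1)}+np^{(2)}$, this gives
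\begin{equation}
Z\lambda=(I-\Pi)\mathbf{1}=(I-\Pi)(\mathbf{1}-u).\label{Zl}
\end{equation}
For $i\in I_a$, the $i$-th row of $Z$ is $Z_i^T=p_i(z_i-\tilde z_a)^T$, where $\tilde z_a$ is the mean over $I_a$ with weights proportional to $p_i^2$. A weighted mean minimizes the corresponding weighted sum of squares, so
\begin{equation}
(\min_iu_i^2)V_a\leq\sum_{i\in I_a}Z_iZ_i^T\leq(\max_iu_i^2)V_a.\label{ZV}
\end{equation}
We also have $\rho|\lambda|^2\leq2L$, by (\ref{L}) and (\ref{kkt}). Therefore, on $\{L\leq C\}$,
\begin{equation}
|\lambda|^2+\|A\|+\|ZA\|^2\leq
\begin{cases}K/\rho,&\rho>0,\\ K\|V^{-1}\|,&\rho=0.\end{cases}\label{int}
\end{equation}

\emph{Derivatives.} Keep $\rho$ fixed and write
\[
\eta_i=\frac{dp_i}{p_i},\qquad\nu_i=p_i\lambda^Tdz_i,\qquad h=dy+\sum_ip_i\,dz_i .
\]
The normalization of $p$ gives $\Pi\eta=0$. Differentiating (\ref{kkt}) then yields
\[
\eta=-Z\,d\lambda-(I-\Pi)\nu,\qquad\rho\,d\lambda=Z^T\eta+h .
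\]
If $\rho>0$ or $V$ is nonsingular, this system has the unique solution
\begin{equation}
d\lambda=A(h-Z^T\nu),\qquad\eta=-ZAh-Q\nu.\label{diff}
\end{equation}
By the implicit function theorem, $p$, $\lambda$ and $L$ are smooth at all such points where $L$ is finite. The envelope theorem gives $dL=\lambda^Th$ and, for $\rho>0$, $\partial L/\partial\rho=-|\lambda|^2/2$.

Fix $l$ and drop it from $v_{il}$, $S_l$, $\pi_l$ and $B_l$. Let $b$ be the $l$-th column of $ZA$, and write $\partial_0=\partial/\partial y_l$ and $\partial_i=\partial/\partial z_{il}$. From (\ref{diff}),
\begin{align*}
\partial_0L&=\lambda_l,&\partial_0\lambda_l&=A_{ll},&\partial_0\log p_j&=-b_j,\\
\partial_iL&=p_i\lambda_l,&\partial_i\lambda_l&=p_i(A_{ll}-\lambda_lb_i),&\partial_i\log p_j&=-p_i(b_j+\lambda_lQ_{ji}).
\end{align*}
For the operator $\mathcal{D}=\varepsilon\partial_0+\sum_iv_ip_i\partial_i$ it follows that
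\begin{align*}
\mathcal{D}L&=S\lambda_l,&\mathcal{D}\log p_j&=-S\{b_j+\lambda_l(Q\pi)_j\},\\
\mathcal{D}\lambda_l&=S(A_{ll}-\lambda_l\pi^Tb),&\mathcal{D}(1/S)&=2(\pi^Tb+\lambda_l\pi^TQ\pi).
\end{align*}
Moreover,
\[
\sum_iv_i\partial_ip_i=-S\Big(\pi^Tb+\lambda_l\sum_i\pi_iQ_{ii}\Big).
\]

\emph{Integration by parts.} Let $\omega$ be either $1$ or one of the $p_i^2$, and put $\Psi=\omega f'(L)\lambda_l/S$. The second equation of (\ref{kkt}) and Gaussian integration by parts give
\begin{equation}
E[\rho\lambda_l\Psi]=E\Big[\Big(y_l+\sum_ip_iz_{il}\Big)\Psi\Big]=E\Big[\mathcal{D}\Psi+\Psi\sum_iv_i\partial_ip_i\Big].\label{ibp}
\end{equation}
In case (i) this is justified because $\Psi$ and $p_i\Psi$ are smooth and, by (\ref{int}), bounded with bounded derivatives.

In case (ii), $L$ is lower semicontinuous by the compactness of $\{D\leq C\}$. So $\Psi$ vanishes, and $f(L)$ is constant, near any point where $L=\infty$. The residuals almost surely still span $\mathbb{R}^k$ after any one observation is deleted. Hence $V$ is nonsingular along almost every line in a coordinate direction, and $\Psi$, $p_i\Psi$ and $f(L)$ are smooth along these lines. On $\{L\leq C\}$, $S$ is bounded away from zero. By (\ref{int}), all the derivatives involved are bounded by a multiple of $1+\|V_1^{-1}\|$. This is integrable, because the density of the first sample is at most a multiple of a spherical normal density, and an inverse Wishart matrix with $m-1\geq k+2$ degrees of freedom has a finite mean. Thus (\ref{ibp}) holds in this case too.

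The integrand on the right of (\ref{ibp}) equals $f'(L)\lambda_l\mathcal{D}\omega/S$ plus $\omega$ times
\[
f''(L)\lambda_l^2+f'(L)\Big\{A_{ll}-\lambda_l\pi^Tb+2\lambda_l\pi^Tb+2\lambda_l^2\pi^TQ\pi-\lambda_l\pi^Tb-\lambda_l^2\sum_i\pi_iQ_{ii}\Big\}.
\]
The three terms in $\pi^Tb$ cancel. Since $\sum_i\pi_i=1-\varepsilon/S$, we obtain
\begin{equation}
E\Big[\omega\{f''(L)\lambda_l^2+f'(L)A_{ll}\}+f'(L)\lambda_l\frac{\mathcal{D}\omega}S\Big]
=E\Big[\omega f'(L)\lambda_l^2\Big(1-\frac{\varepsilon-\rho}S-B\Big)\Big].\label{key}
\end{equation}

\emph{Conclusion.} In case (i), the heat equation and $d\rho/d\varepsilon=1-\beta$ give
\[
\frac{d\mathcal{F}}{d\varepsilon}=\frac12\sum_lE\big[f''(L)\lambda_l^2+f'(L)A_{ll}-(1-\beta)f'(L)\lambda_l^2\big].
\]
Now (\ref{key}), with $\omega=1$ and $\varepsilon-\rho=\beta\varepsilon$, proves (\ref{deps}). In case (ii), differentiating the normal density and integrating by parts twice gives
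\[
\frac{\partial\mathcal{F}}{\partial v_{il}}=\frac12E[\partial_i^2f(L)]
=\frac12E\big[p_i^2\{f''(L)\lambda_l^2+f'(L)(A_{ll}-2\lambda_lb_i-\lambda_l^2Q_{ii})\}\big].
\]
Take $\omega=p_i^2$ in (\ref{key}), for which $\mathcal{D}\omega/S=-2p_i^2\{b_i+\lambda_l(Q\pi)_i\}$. This proves (\ref{dv}).

\subsection{Proof of Theorems \ref{Th1} and \ref{Th2}\label{Ap2}}

We work under (\ref{indep}). Fix $\beta\in[0,1)$, and take $\rho=(1-\beta)\varepsilon$ and $y=\sqrt\varepsilon\,G$ with $G\sim\mathcal{N}(0,I_k)$. We first show that, almost surely,
\begin{equation}
\lim_{\varepsilon\to\infty}2L=\frac{|G|^2}{1-\beta},\qquad\lim_{\varepsilon\to0}2L=\ell.\label{ends}
\end{equation}
The first limit holds because $\sum_ip_iz_i$ is bounded on $\mathcal{P}$ and $\min D=0$.

For the second, suppose that $L$ stays bounded along a sequence $\varepsilon\to0$. The minimizers then lie in a compact subset of $\mathcal{P}$, and their limit points satisfy $\sum_ip_iz_i=0$. Hence $\liminf2L\geq\ell$. If $\ell<\infty$ and the residuals span $\mathbb{R}^k$, a perturbation of order $\sqrt\varepsilon$ of the minimizer in (\ref{ell}) satisfies $\sum_ip_iz_i=-y$. Hence $\limsup2L\leq\ell$. If the residuals do not span $\mathbb{R}^k$, then almost surely $\Delta$ lies outside their span, since it has a conditional density given the residuals. In that case $\ell=\infty$. This proves (\ref{ends}).

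Let $f$ be nondecreasing. By (\ref{deps}), (\ref{ends}) and bounded convergence, if
\begin{equation}
B_l\geq\beta\sum_i\pi_{il}\quad\text{for all }l,\text{ whenever }f'(L)\neq0,\label{cond}
\end{equation}
then
\begin{equation}
E[f(\ell/2)]\geq E\Big[f\Big(\frac{\chi^2_k}{2(1-\beta)}\Big)\Big].\label{comp}
\end{equation}
The reverse inequality in (\ref{cond}) gives the reverse inequality in (\ref{comp}).

\emph{Theorem \ref{Th1}.} By (\ref{Zl}), $\mathbf{1}=\Pi\mathbf{1}+Z\lambda$, and the two summands are orthogonal. Applying the Cauchy--Schwarz inequality to the $i$-th coordinate gives
\[
1\leq(\Pi_{ii}+Z_i^TAZ_i)\big(|\Pi\mathbf{1}|^2+\lambda^TA^{-1}\lambda\big)=P_{ii}(N+\rho|\lambda|^2)\leq P_{ii}(N+2L).
\]
Let $x'>x$, and let $f$ increase from $0$ to $1$ on $[x/2,x'/2]$. By (\ref{B}), condition (\ref{cond}) holds with $\beta=1/(N+x')$. Then (\ref{comp}) gives
\[
\Pr(\ell>x)\geq\Pr\big(\chi^2_k\geq(1-\beta)x'\big).
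\]
Let $x'\downarrow x$. The resulting bound does not involve the $v_{il}$, so it can be averaged over the $R_i$.

\emph{Theorem \ref{Th2}.} Here $v_{il}$ is constant in $i$ within each sample. For $i\in I_a$,
\begin{equation}
\Pi_{ii}=\frac{p_i^2}{|p^{(a)}|^2}\leq\frac{u_i^2}{n_i},\qquad\pi_{il}=\Pi_{ii}\sum_{j\in I_a}\pi_{jl}.\label{pi}
\end{equation}
Since $\sum_{i\in I_a}\Pi_{ii}=1$, we have $\sum_{i\in I_a}\Pi_{ii}^2\geq1/n$. Therefore
\[
B_l\geq\sum_i\pi_{il}\Pi_{ii}\geq\frac1n\sum_i\pi_{il}.
\]
So (\ref{cond}) holds with $\beta=1/n$, and the lower bound follows as above.

For the upper bound put $\beta=(k+4)U_x^2/m$. There is nothing to prove if $\beta\geq1$. Since $\log U_x\leq\sqrt x$, we have $U_x-1-\log U_x\geq x/2$. Thus $\max_iu_i\leq U_x$ on $\{2L\leq x\}$. On this event, (\ref{B}) and (\ref{pi}) give
\begin{equation}
B_l\leq(\tr P+2)\max_i\pi_{il}\leq\beta\sum_i\pi_{il}.\label{Bup}
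\end{equation}
Apply the reverse of (\ref{comp}) to a function $f$ that increases from $0$ to $1$ on $[x'/2,x/2]$, and let $x'\uparrow x$.

\subsection{Proof of Theorem \ref{Th3}\label{Ap3}}

Now $\varepsilon=\rho=0$ and $m\to\infty$. We use two families of the form (\ref{indep}).

\begin{description}
\item[(a)] $v_{il}=mw_l$ on $I_1$ and $v_{il}=n(1-w_l)$ on $I_2$, where $w\in[0,1]^k$. Write $\alpha(w,x)=\Pr(\ell>x)$. A linear map reduces any pair $\Sigma_1,\Sigma_2$ to this form, with $w\in(0,1)^k$ and $t=\sum_lw_l$. Also $\alpha(\mathbf{1},x)=\alpha_m(x)$ and $\alpha(0,x)=\alpha_n(x)$.

\item[(b)] The second sample is identically zero, $v_{1l}=mv$ with $0\leq v\leq1$, and $v_{il}=m$ for $2\leq i\leq m$. Then $\Pr(\ell>x)$ equals $\alpha_m(x)$ at $v=1$. It equals $\alpha_{m-1}(x)$ at $v=0$, because a zero observation does not change the one-sample statistic $2\sup_\theta\sum_i\log(1+\theta^Tz_i)$.
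\end{description}

By Appendix \ref{Ap1}, $f(L)$ is continuous in the data wherever $V$ is nonsingular. Hence $\mathcal{F}$ is continuous on both closed parameter sets.

\emph{Step 1: behaviour on $\{L\leq C\}$.} Put $w=\mathbf{1}$ in family (b). In both families, uniformly in $n\geq m$, $w$ and $v$,
\[
V_1-\diag(w)\to0,\qquad V\to I,\qquad\max_i|r_i|/n_i\to0
\]
in probability. Each fixed moment of $\|V^{-1}\|$ is bounded for large $m$. Indeed, in (a) the least eigenvalue of $V$ is at least the smaller of the least eigenvalues of two normalized standard Wishart matrices. In (b), $V$ dominates the normalized Wishart matrix formed from $z_2,\dots,z_m$.

Given the residuals, $L$, $\lambda$, $p$ and $P$ are functions of $\Delta$. The function $L$ is convex, vanishes at $0$, has gradient $\lambda$, and tends to infinity at the boundary of its bounded open domain. Put
\[
z_a^*=\sum_{i\in I_a}p_iz_i,\qquad V_a^*=\sum_{i\in I_a}\frac{u_i(z_i-z_a^*)(z_i-z_a^*)^T}{n_i^2},\qquad V^*=V_1^*+V_2^* .
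\]
As in (\ref{ZV}), $(\min u_i)V_a\leq V_a^*\leq(\max u_i)V_a$. By (\ref{kkt}),
\begin{equation}
W_i:=\frac1{u_i}-1=\frac{\lambda^T(z_i-z_a^*)}{n_i},\qquad i\in I_a.\label{W}
\end{equation}
Since $1/n_i-p_i=p_iW_i$ and $z_1^*+z_2^*=0$, it follows that
\begin{equation}
\bar z_a-z_a^*=V_a^*\lambda,\qquad\Delta=V^*\lambda,\qquad\sum_iu_iW_i^2=\lambda^TV^*\lambda.\label{Vs}
\end{equation}
From now on, $o_p(1)$ denotes a quantity whose supremum over $\{\Delta:L\leq C\}$ tends to zero in probability. By (\ref{int}) and (\ref{W}), $\max|W_i|\leq2|\lambda|\max_j|r_j|/n_j=o_p(1)$. Together with (\ref{ZV}) and (\ref{Vs}), this shows that
\begin{equation}
\max_i|u_i-1|,\quad\|A-I\|,\quad|\lambda-\Delta|,\quad\big|2L-|\Delta|^2\big|\quad\text{are all }o_p(1).\label{loc}
\end{equation}

\emph{Step 2: integrals over level sets.} Given the residuals, $\Delta\sim\mathcal{N}(\mu_*,\tau^2I)$. Let $\psi$ be this density. In (a), $\mu_*=0$ and $\tau=1$. In (b) with $v>0$, completing the square gives
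\[
\tau^{-2}=\frac{m-1+1/v}m\leq\frac1v,\qquad\mu_*=-\tau^2\Big(\frac1v-1\Big)\frac{r_1}m .
\]
For fixed $v>0$, therefore, $\tau\to1$ and $\mu_*\to0$ in probability.

Let $\mathcal{K}'\subset(0,\infty)$ be a compact interval containing $\mathcal{K}$ in its interior. We take $f'$ to be supported in $\frac12\mathcal{K}'$, and $C>\max\mathcal{K}'$. For a function $J$ of the residuals and $\Delta$, the coarea formula gives
\[
E[f'(L)J]=\frac12\int f'(x/2)\langle J\rangle_x\,dx,
\]
where
\begin{equation}
\langle J\rangle_x=E\int_{\{2L=x\}}\frac{J\psi}{|\lambda|}\,d\mathcal{H}^{k-1}
=E\int_{\mathbb{S}^{k-1}}\frac{J\psi\,|\Delta|^k}{\Delta^T\lambda}\,d\theta.\label{polar}
\end{equation}
In the last integral, $\Delta$ is the point of $\{2L=x\}$ in direction $\theta$.

The integral of the standard normal density over the boundary of a convex body in $\mathbb{R}^k$ is at most $4k^{1/4}$ (Ball, 1993). So for $J=\lambda_l^2\Gamma$, the inner integral in (\ref{polar}) has absolute value at most
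\begin{equation}
K\tau^{-1}\|V^{-1}\|^{1/2}\sup_{L\leq C}|\Gamma|.\label{dom}
\end{equation}
Suppose that $\Gamma=\Gamma_*+o_p(1)$, where $\Gamma_*$ depends only on the residuals, and that $\Gamma_*$ and $\sup_{L\leq C}|\Gamma|$ have bounded fourth moments. Apply (\ref{loc}) to the second form in (\ref{polar}). Since $\chi^2_k/2$ has density $2g_k(x)$ at $x/2$, the inner integral minus $(x/k)\,2g_k(x)\Gamma_*$ tends to zero in probability, uniformly in $x\in\mathcal{K}'$. By (\ref{dom}), the supremum of this difference is bounded in $L^2$. Consequently
\begin{equation}
\langle\lambda_l^2\Gamma\rangle_x=2\kappa(x)E[\Gamma_*]+o(1)\quad\text{uniformly in }x\in\mathcal{K}'.\label{lim}
\end{equation}
This holds uniformly in $w$ and $n$ in (a), and for each fixed $v>0$ in (b).

\emph{Step 3: dependence on the covariance matrices.} In family (a), put $c_i=mp_i^2$ on $I_1$ and $c_i=-np_i^2$ on $I_2$. For $w\in(0,1)^k$, (\ref{dv}) gives
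\[
\frac{\partial\mathcal{F}}{\partial w_l}=\frac1{2m}E[f'(L)\lambda_l^2\Gamma_l],\qquad
\Gamma_l=m\Big(\sum_ic_iP_{ii}+2c^TQ\pi_l-B_l\sum_ic_i\Big).
\]
On $\{L\leq C\}$ we have $|c_i|\leq K/n_i$ and $\pi_{il}\leq K/n_i$, by (\ref{ub}) and (\ref{pi}). Hence $|c|^2$, $|\pi_l|^2$ and $B_l$ are at most $K/m$, and $|\Gamma_l|\leq K$.

By (\ref{loc}), $\sum_ic_i=o_p(1)$. By (\ref{pi}) and (\ref{loc}), $\pi_l$ is within $m^{-1/2}o_p(1)$ of the range of $\Pi$, which $Q$ annihilates. So $mc^TQ\pi_l=o_p(1)$. Finally, (\ref{ZV}) and (\ref{loc}) give
\[
\sum_{i\in I_1}P_{ii}=1+t+o_p(1),\qquad\sum_{i\in I_2}P_{ii}=1+k-t+o_p(1).
\]
Thus
\[
\Gamma_l=1+t-\frac mn(1+k-t)+o_p(1)=m\Theta'(t)+o_p(1).
\]

Apply (\ref{lim}) and integrate along the segment from $w'$ to $w$, using the continuity of $\mathcal{F}$ at the boundary of the cube. We have
\[
\mathcal{F}=f(0)+\frac12\int f'(x/2)\alpha(w,x)\,dx,
\]
and $\alpha(w,\cdot)$ is right continuous. The error in (\ref{lim}) does not depend on $f$, so we may let $f'$ tend to a point mass from the right. With $t'=\sum_lw_l'$, we obtain
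\begin{equation}
\alpha(w,x)-\alpha(w',x)=\kappa(x)\{\Theta(t)-\Theta(t')\}+o(1/m)\sum_l|w_l-w_l'|,\label{lip}
\end{equation}
uniformly in $w,w'\in[0,1]^k$, $n\geq m$ and $x\in\mathcal{K}$.

For $w'=\mathbf{1}$ the last sum is $k-t$, and for $w'=0$ it is $t$. Combine these two cases with weights $t/k$ and $1-t/k$. Since $\Theta''=1/m+1/n$,
\[
\alpha(w,x)-\frac tk\alpha_m(x)-\Big(1-\frac tk\Big)\alpha_n(x)
=-t(k-t)\Big\{\frac{\kappa(x)}2\Big(\frac1m+\frac1n\Big)+o(1/m)\Big\}.
\]
This proves the first inequality in (\ref{hsu}) for large $m$. Equation (\ref{lip}) also shows that $\alpha(w,x)\to\alpha_m(x)$ as $w\to\mathbf{1}$. It remains to prove that $\alpha_n(x)\leq\alpha_m(x)$.

\emph{Step 4: dependence on the sample size.} In family (b), $\pi_l$, $H_{il}$ and $B_l$ do not depend on $l$, and we drop this index. By (\ref{dv}), for $v>0$,
\[
\frac{d\mathcal{F}}{dv}=\frac1{2m^2}E[f'(L)|\lambda|^2\Gamma],\qquad\Gamma=u_1^2\,m(H_1-B).
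\]
We have $z_1-\tilde z_1=r_1-\sum_{j\in I_1}(\Pi_{jj}-1/m)r_j$ and $P_{11}=\Pi_{11}+Z_1^TAZ_1$. By (\ref{loc}),
\[
mP_{11}=1+|r_1|^2/m+o_p(1).
\]
Everywhere on $\{L\leq C\}$, (\ref{ub}) and (\ref{int}) give
\[
mP_{11}\leq K\big\{1+\|V^{-1}\|(|r_1|^2/m+\tr V)\big\}.
\]

Let $e_1$ be the first unit vector of $\mathbb{R}^N$, and write
\[
\pi=p^{(1)}+\frac{v-1}m\,e_1+d .
\]
Then $d$ is supported on $I_1$, and $m\max_i|d_i|$ is $o_p(1)$ and at most $K$. Since $Qp^{(1)}=0$ and $|(Pd)_1|\leq P_{11}^{1/2}|d|$, we get
\[
m(Q\pi)_1=v-1+o_p(1),\qquad m\pi^TQ\pi=o_p(1).
\]
Also $\sum_{i\in I_1}P_{ii}=k+1$, so $mB=k+1+o_p(1)$. Therefore
\[
\Gamma=\Gamma_*+o_p(1),\qquad\Gamma_*=|r_1|^2/m+2(v-1)-k,\qquad E[\Gamma_*]\to-(k+2)(1-v).
\]

The same estimates give $|\Gamma|\leq K(1+mP_{11})$ on $\{L\leq C\}$. So the moment conditions of Step 2 hold uniformly in $v$, and (\ref{dom}) gives $|\langle|\lambda|^2\Gamma\rangle_x|\leq Kv^{-1/2}$. We may therefore integrate (\ref{lim}) over $v\in(0,1]$ by dominated convergence. Letting $f'$ tend to a point mass as in Step 3, we find
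\begin{equation}
\alpha_m(x)-\alpha_{m-1}(x)=-\frac{k(k+2)\kappa(x)}{2m^2}+o(m^{-2}),\label{mono}
\end{equation}
uniformly in $x\in\mathcal{K}$. Hence $\alpha_m(x)$ decreases in $m$ from some index that depends only on $k$ and $\mathcal{K}$. This completes the proof of the theorem.

Finally, $\alpha_m(x)\to\Pr(\chi^2_k>x)$ (Owen, 1990). Summing (\ref{mono}) gives (\ref{bart}) at $w=\mathbf{1}$, and (\ref{lip}) extends it to all $w$.

\subsection{Proof of Theorem \ref{Th4}\label{Ap4}}

We use family (a) of Appendix \ref{Ap3} with $k=1$, $m=n$ and $w=1/2$, and work on $\{\ell\leq2x\}$. Constants may now depend on $\gamma$ and $x$. By (\ref{ub}), the $W_i$ lie in a fixed compact subset of $(-1,\infty)$. Since $\sum_iW_i/(1+W_i)=0$,
\begin{align*}
T_\gamma&=\frac2{\gamma(\gamma+1)}\sum_i\Big\{(1+W_i)^\gamma-1-\frac{\gamma W_i}{1+W_i}\Big\},\\
\ell&=2\sum_i\Big\{\log(1+W_i)-\frac{W_i}{1+W_i}\Big\}.
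\end{align*}
Taylor's formula gives
\[
T_\gamma-\ell=\frac\gamma3\sum_iW_i^3+\frac{\gamma(\gamma-7)}{12}\sum_iW_i^4+O\Big(\max_i|W_i|\sum_iW_i^4\Big).
\]
By (\ref{W}) and (\ref{Vs}), $W_i=\lambda(r_i+V_a^*\lambda)/n$ for $i\in I_a$. Put $\zeta=n^{-2}\sum_ir_i^3$. The moments of $\zeta$ are bounded, because the $z_i$ are $\mathcal{N}(0,n/2)$. Expanding the powers and using (\ref{loc}), we get
\[
n\sum_iW_i^3=\zeta\Delta^3+\tfrac32\Delta^4+o_p(1),\qquad n\sum_iW_i^4=\tfrac32\Delta^4+o_p(1).
\]
Hence
\begin{equation}
n(T_\gamma-\ell)=\frac\gamma3\zeta\Delta^3-\frac{\gamma(3-\gamma)}8\Delta^4+o_p(1).\label{Tl}
\end{equation}
The same expansions and (\ref{int}) show that $M=\sup_{\ell\leq2x}n|T_\gamma-\ell|$, which is a function of the residuals, has a bounded second moment.

Condition on the residuals $r$. The events $\{T_\gamma\leq x,\ \ell\leq2x\}$ and $\{\ell\leq x\}$ differ only where $|\ell-x|\leq M/n$. Convexity gives $\Delta\lambda\geq L$, so by (\ref{polar}) the conditional density of $\ell$ on $[x/2,2x]$ is at most $K$. By (\ref{loc}), the parts of this density coming from $\Delta>0$ and from $\Delta<0$ each tend to $g_1/2$, uniformly and in probability. The odd term in (\ref{Tl}) cancels between the two parts. Therefore
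\[
n\big\{\Pr(T_\gamma\leq x,\ \ell\leq2x\mid r)-\Pr(\ell\leq x\mid r)\big\}\to\frac{\gamma(3-\gamma)}8x^2g_1(x)
\]
in probability. The left side is at most $KM$ in absolute value, so its expectation has the same limit. It follows that
\[
\Pr(T_\gamma>x)\leq\Pr(\ell>x)-\frac{\gamma(3-\gamma)x^2g_1(x)}{8n}+o(1/n).
\]
The result now follows from (\ref{bart}), with $\Theta(1/2)=5/(4n)$.

\end{document}
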